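\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\all}{{[1:J]}}
\newcommand{\Rs}[1]{R_{\text{s},#1}}
\newcommand{\Rw}[1]{R_{\text{w},#1}}
\newcommand{\gs}{\text{gs}}
\newcommand{\cs}{\text{cs}}
\newcommand{\lnj}{\succeq^{\text{ln}}_{j}}
\newcommand{\dgj}{\succeq^{\text{d}}_{j}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Multi-Entity Key Agreement with Correlated Noise: Larger Inner Bounds and Exact Regions for Less-Noisy Decoder Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several entities measure one hidden identifier through separate broadcast channels (BCs), and each agrees on a key that must be independent of the other keys and of all helper data. For finite alphabets and any number $J$ of entities, G\"unl\"u's inner bounds to the key-leakage-storage regions are enlarged, for generated and for chosen keys. The new bounds are proved to be the exact regions if every BC is physically degraded, or less noisy in the sense of K\"orner and Marton, in favor of the decoder. They remain exact under a more general condition that permits positive privacy leakage. Their key-storage projections are exact under a still weaker condition, which covers two entities whose four measurements are independent uses of one channel. Under each of these conditions, the sum-key capacity is at most $1+\frac12+\cdots+\frac1J$ times the best sum rate of the earlier bounds, and this factor is sharp. Some condition is needed for exactness: for three or more entities that measure a uniform bit through identical and sufficiently noisy binary symmetric channels, test channels on three symbols outperform the new single-letter bounds.
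\end{abstract}

\section{Introduction}
Biometric traits and physical unclonable functions (PUFs) allow a device to regenerate a secret key on demand instead of storing it \cite{Gassend}. Two measurements of such an identifier rarely coincide, so the encoder that enrolls the identifier publishes \emph{helper data}, from which a decoder with a second measurement recovers the key. This is an instance of the source model of \cite{AC,Maurer}. The helper data must reveal almost nothing about the key. Their information about the identifier, called \emph{privacy leakage} \cite{IW,LHP}, and their length, called \emph{storage} \cite{CN}, are traded against the key rate.

The identifier is \emph{hidden} if the encoder's measurement is also noisy \cite{GK}. The key is either extracted from that measurement, as in the \emph{generated-secret} (GS) model, or supplied to the encoder, as in the \emph{chosen-secret} (CS) model. We study both models when one hidden identifier serves several entities that need independent keys.

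\subsection{Related Work and Motivation}
Correlated encoder and decoder noise is modeled by a broadcast channel (BC) in \cite{GSK}, where the single-entity regions are given for physically-degraded (PD) and less-noisy (LN) BCs. Repeated enrollments with decoders that read all earlier helper data are analyzed in \cite{KW}. In the multi-entity model of G\"unl\"u \cite{Gunlu}, each decoder reads only its own helper data. The main result there, \cite[Theorem 1]{Gunlu}, is a pair of inner bounds in which entity $j$ obtains the key rate $I(U_j;Y_j)$ less the information that its description $U_j$ shares with all other descriptions. The outer bounds of \cite[Lemma 1]{Gunlu} for PD and LN BCs subtract nothing. We know of no tighter bounds for this model.

Neither expression is the right one in general. Information common to several descriptions is discarded by all of its owners in the inner bounds and is used by all of them in the outer bounds. It can in fact be used once, and this leads to one constraint for each set of entities.

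Constraints on sets of key rates appear in \cite{ZLLS,CY} for terminals that share keys with one base station, without storage or privacy constraints. Rate-limited key generation between two terminals that both transmit is studied in \cite{LCV}. For two entities, our sum-rate constraint has the form of Marton's bound without a common layer \cite{Marton}. Marton's bound was recently shown to be suboptimal \cite{HLL}. Our non-tightness result is of a similar nature but does not use that work.

The tools in our proofs have the following origins. Conditioning on a variable that makes the encoders' observations independent is the method of \cite{WA,CW}. Combining the past of one sequence with the future of another goes back to the Csisz\'ar sum identity \cite{CK} and to \cite{Kaspi}, and the symbol-by-symbol use of the LN order is from \cite{NW}. Achievability uses \cite{LEG} and the binning method of \cite{YAG}. Our comparisons use Shapley's weights \cite{Shapley} and local quadratic expansions in the style of \cite{HZ}.

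\subsection{Models for Identifier Outputs}
As in \cite{Gunlu}, all alphabets are finite, the identifier symbols are independent and identically distributed (i.i.d.), and the measurement channels are memoryless. The eavesdropper sees the helper data and nothing else.

\subsection{Summary of Contributions}
The following results hold for the GS and CS models with strong secrecy.
\begin{itemize}
\item For arbitrary BCs and any number $J$ of entities, we give computable inner bounds that contain those of \cite[Theorem 1]{Gunlu}.
\item We prove a matching converse if every decoder measurement is less noisy than the identifier in the sense of \cite{KM}, with the encoder measurement as the channel input. This includes the PD BCs of \cite[Corollary 1]{Gunlu}. The converse holds under a more general condition (C1), which allows positive privacy leakage.
\item Under a weaker condition (C2), we determine the key-storage regions. This covers two entities with identical and separate measurement channels.
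\item Under (C2), the worst-case ratio of the sum-key capacity to the best sum rate of \cite[Theorem 1]{Gunlu} is exactly the $J$-th harmonic number.
\item For $J\geq3$, a uniform binary identifier, and identical binary symmetric channels (BSCs) with crossover probability near $1/2$, the new inner bounds are not tight.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:inner} states the inner bounds, and Section~\ref{sec:exact} states the exact regions and the comparisons. Sections~\ref{sec:p1}--\ref{sec:p4} contain the proofs, and Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}
Logarithms have base $2$, $H_b(\cdot)$ is the binary entropy function, $[x]^+=\max\{0,x\}$, and $[1:J]=\{1,\ldots,J\}$. For variables indexed by entities, $V_\K=(V_j:j\in\K)$ and $V_{-j}=V_{[1:J]\setminus\{j\}}$. For sequences, $V^i=(V_1,\ldots,V_i)$ and $V_i^n=(V_i,\ldots,V_n)$. The $i$-th symbol of $\tX_j^n$ is $\tX_{j,i}$.

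\section{Multi-Entity Key Agreement Model}\label{sec:model}
The sequences $(X^n,\tX^n_\all,Y^n_\all)$ are i.i.d.\ according to $P_X\prod_{j=1}^JP_{\tX_jY_j|X}$, and symbols of probability zero are removed from the alphabets. In the GS model, encoder $j$ maps $\tX_j^n$ to a key $S_j\in\mathcal S_j$ and helper data $W_j\in\mathcal W_j$. In the CS model, it maps $(\tX_j^n,S_j)$ to $W_j$, where the keys are uniform, mutually independent, and independent of all sequences. Decoder $j$ computes $\hat S_j$ from $(Y_j^n,W_j)$. Each encoder may use independent local randomness.

\begin{definition}[\cite{Gunlu}]\label{def:ach}
A tuple $(\Rs{\all},R_\ell,\Rw{\all})$ is achievable if for every $\delta>0$ there is a code of some length $n$ with $\log|\mathcal S_j|=n\Rs{j}$ such that, for all $j\in[1:J]$ and $\K\subseteq[1:J]$,
\begin{alignat}{2}
&\Pr[\hat S_\all\neq S_\all]\leq\delta &&\qquad\text{(reliability)}\label{eq:rel}\\
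&H(S_j)\geq n(\Rs{j}-\delta)&&\qquad\text{(key uniformity)}\label{eq:unif}\\
&I(S_\K;S_{\K^c})\leq\delta&&\qquad\text{(key independence)}\label{eq:ind}\\
&I(S_\all;W_\all)\leq\delta&&\qquad\text{(strong secrecy)}\label{eq:sec}\\
&I(X^n;W_\all)\leq n(R_\ell+\delta)&&\qquad\text{(privacy)}\label{eq:priv}\\
&\log|\mathcal W_j|\leq n(\Rw{j}+\delta)&&\qquad\text{(storage)}.\label{eq:stor}
\end{alignat}
The closures of the sets of achievable tuples for the two models are denoted by $\mathcal C_\gs$ and $\mathcal C_\cs$.
\end{definition}

\section{Inner Bounds}\label{sec:inner}
We write $\mathcal G_\gs$ and $\mathcal G_\cs$ for the regions of \cite[Theorem 1]{Gunlu}. The region $\mathcal G_\gs$ is the union, over test channels $\prod_jP_{U_j|\tX_j}$, of the tuples with $R_\ell\geq\sum_j[I(U_j;X)-I(U_j;Y_j)]^+$ and, for all $j$,
\begin{gather}
0\leq \Rs{j}\leq I(U_j;Y_j)-I(U_j;U_{-j}),\label{eq:oldkey}\\
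I(U_j;\tX_j)-I(U_j;Y_j)\leq\Rw{j}\leq H(U_j|U_{-j})-\Rs{j}.\label{eq:oldstor}
\end{gather}
For $\mathcal G_\cs$, (\ref{eq:oldstor}) is replaced by $I(U_j;\tX_j)-I(U_j;U_{-j})\leq\Rw{j}\leq H(U_j|U_{-j})$.

Consider now finite auxiliary variables with joint distribution
\begin{align}
P_QP_X\prod_{j=1}^JP_{\tX_jY_j|X}P_{U_j|\tX_jQ}\label{eq:dist}
\end{align}
and define
\begin{align}
F(\K)&=H(U_\K|Q)-\sum_{j\in\K}H(U_j|Y_j,Q),\\
\ell_j&=I(U_j;X|Q)-I(U_j;Y_j|Q),\\
a_j&=I(U_j;\tX_j|Q)-I(U_j;Y_j|Q).
\end{align}
We have $F(\emptyset)=0$ and, for $j\in\K$,
\begin{align}
F(\K)-F(\K\setminus\{j\})=I(U_j;Y_j|Q)-I(U_j;U_{\K\setminus\{j\}}|Q).\label{eq:incr}
\end{align}

\begin{theorem}[Inner Bounds for Arbitrary BCs]\label{th:inner}
Let $\mathcal R_\gs$ be the union over (\ref{eq:dist}) of the tuples with nonnegative key rates and
\begin{alignat}{2}
&\sum_{j\in\K}\Rs{j}\leq F(\K),&&\qquad\forall\K\subseteq[1:J],\label{eq:key}\\
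&R_\ell\geq\sum_{j=1}^J[\ell_j]^+,\label{eq:leak}\\
&\Rw{j}\geq a_j,&&\qquad\forall j\in[1:J].\label{eq:w}
\end{alignat}
Let $\mathcal R_\cs$ be defined in the same way with (\ref{eq:w}) replaced by
\begin{align}
\Rw{j}\geq a_j+\Rs{j},\qquad\forall j\in[1:J].\label{eq:wcs}
\end{align}
Then $\mathcal G_\gs\subseteq\mathcal R_\gs\subseteq\mathcal C_\gs$ and $\mathcal G_\cs\subseteq\mathcal R_\cs\subseteq\mathcal C_\cs$, and deterministic encoders suffice. If $\ell_j<0$ for every $j$ with $\Rs{j}>0$, the tuple is approached by codes with $I(X^n;W_\all)\to0$. The regions are unchanged if $|\mathcal Q|\leq2^J+2J$ and $|\mathcal U_j|\leq|\widetilde{\mathcal X}_j|+2^{J-1}+1$.
\end{theorem}

The proof is in Section~\ref{sec:p1}. For $J=2$ and constant $Q$, the term $I(U_1;U_2)$ is subtracted from the sum rate once in (\ref{eq:key}) and twice in (\ref{eq:oldkey}).

\section{Exact Regions and Comparisons}\label{sec:exact}
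\begin{definition}\label{def:ord}
Let $V$ and $V'$ each be jointly distributed with $\tX_j$. We write $V\lnj V'$ if the channel $P_{V|\tX_j}$ is \emph{less noisy} than $P_{V'|\tX_j}$ \cite{KM}, i.e., $I(D;V)\geq I(D;V')$ for every joint distribution of an auxiliary variable $D$ and the channel input. We write $V\dgj V'$ if $P_{V'|\tX_j}$ is the cascade of $P_{V|\tX_j}$ and some channel, which implies $V\lnj V'$. We write $V\equiv_jV'$ if $V\dgj V'$ and $V'\dgj V$.

A finite random variable $Z$ is a \emph{separator} if $\tX_1,\ldots,\tX_J$ are mutually independent given $Z$.
\end{definition}

The identifier $X$ is a separator, and so is every $\tX_{-j}$. Consider two conditions, of which the first implies the second.
\begin{itemize}
\item[] (C1) There is a separator $Z$ such that each $j$ satisfies $Y_j\lnj X$ or $Y_j\dgj Z$.
\item[] (C2) There are separators $Z$ and $Z'$ such that each $j$ satisfies $Y_j\lnj Z$ or $Y_j\lnj Z'$.
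\end{itemize}

\begin{theorem}[Exact Regions]\label{th:exact}
If (C1) holds, then $\mathcal C_\gs=\mathcal R_\gs$ and $\mathcal C_\cs=\mathcal R_\cs$. If (C2) holds, then these equalities hold for the projections onto the key and storage rates $(\Rs{\all},\Rw{\all})$.
\end{theorem}

The converse is proved in Section~\ref{sec:p2}. For $J=1$ a constant is a separator, so (C1) holds for every BC. For general $J$ we have the following special cases.

\begin{corollary}[PD and LN BCs]\label{cor:ln}
Suppose that, for each $j$, $\tX_j-Y_j-X$ is a Markov chain or, more generally, $Y_j\lnj X$. Then $\mathcal C_\gs$ and $\mathcal C_\cs$ are the regions of Theorem~\ref{th:inner}, in which (\ref{eq:leak}) reduces to $R_\ell\geq0$.
\end{corollary}

\begin{remark}\label{rem:ln}
The LN condition in \cite[Corollary 1]{Gunlu} is written only for the given input distribution $P_{\tX_j}$. Our converse uses the standard definition, which ranges over all input distributions. We do not claim exactness for BCs that satisfy only the fixed-input version.
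\end{remark}

\begin{corollary}[Key Rates]\label{cor:key}
Under (C2), the projection of $\mathcal C_\gs$ or $\mathcal C_\cs$ onto the key rates consists of the nonnegative vectors with
\begin{align}
\sum_{j\in\K}\Rs{j}\leq F^*(\K)\triangleq H(\tX_\K)-\sum_{j\in\K}H(\tX_j|Y_j),\qquad\forall\K\subseteq[1:J].
\end{align}
\end{corollary}
\begin{IEEEproof}
Fix $j\in\K$ and a separator $Z$ with $Y_j\lnj Z$. By (\ref{eq:incr}), replacing $U_j$ with $\tX_j$ changes $F(\K)$ by
\begin{align*}
I(\tX_j;Y_j|U_j,Q)-I(\tX_j;U_{\K\setminus\{j\}}|U_j,Q)\geq I(\tX_j;Y_j|U_j,Q)-I(\tX_j;Z|U_j,Q)\geq0.
\end{align*}
Hence $U_\all=\tX_\all$ maximizes all $F(\K)$ simultaneously, and Theorem~\ref{th:exact} applies.
\end{IEEEproof}

\begin{corollary}[Two Entities with Identical Channels]\label{cor:two}
Let $J=2$, and let $\tX_1,Y_1,\tX_2,Y_2$ be conditionally i.i.d.\ given $X$. Then the key-storage regions are given by (\ref{eq:key}) with (\ref{eq:w}) or (\ref{eq:wcs}), and the largest sum key rate is $I(\tX_1;Y_1)$.
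\end{corollary}
Indeed, (C2) holds with $Z=\tX_2$ and $Z'=\tX_1$, and $F^*(\K)=I(\tX_1;Y_1)$ for every nonempty $\K$. These are the PUF channels that \cite[Section IV]{Gunlu} treats after dropping key independence.

\begin{example}
Let $J=2$, let $X$ be a uniform bit, and let $\tX_j=X\oplus N_j$ and $Y_j=X\oplus N_j'$. Assume that $X$, $(N_1,N_1')$, and $(N_2,N_2')$ are independent, and that $\alpha_j=1-2\Pr[N_j=1]$ and $\beta_j=1-2\Pr[N_j\neq N_j']$ are positive. The channels from $\tX_j$ to $X$, $Y_j$, and $\tX_{3-j}$ are BSCs with correlations $\alpha_j$, $\beta_j$, and $\alpha_1\alpha_2$.

Corollary~\ref{cor:ln} needs $\beta_j\geq\alpha_j$ for both $j$. Condition (C1) holds as soon as $\beta_1\beta_2\geq\alpha_1\alpha_2$: split the BSC from $\tX_1$ to $\tX_2$ into BSCs with correlations $\beta_1$ and $\alpha_1\alpha_2/\beta_1$, and let $Z$ be the intermediate bit. Condition (C2) holds as soon as $\min\{\beta_1,\beta_2\}\geq\alpha_1\alpha_2$. For instance, Theorem~\ref{th:exact} gives the complete regions for $\alpha_1=\alpha_2=0.8$, $\beta_1=0.7$, and $\beta_2=0.95$. Here $I(U_1;Y_1|Q)\leq\frac78I(U_1;X|Q)$, so $\Rs{1}>0$ forces $R_\ell>0$.
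\end{example}

We next quantify the gain over \cite{Gunlu}. Let $\Sigma(\mathcal A)$ be the supremum of $\sum_j\Rs{j}$ over a region $\mathcal A$. It does not change if $\mathcal A$ is replaced by its convex hull. Put $h_J=\sum_{k=1}^J1/k$.

\begin{theorem}[Sharp Comparison with the Earlier Bounds]\label{th:gap}
Under (C2), we have $\Sigma(\mathcal C_\gs)\leq h_J\,\Sigma(\mathcal G_\gs)$. For every $J$ and every $c<h_J$, there are a source and BCs with $\tX_j-Y_j-X$ for all $j$ such that $\Sigma(\mathcal C_\gs)=\Sigma(\mathcal R_\gs)>c\,\Sigma(\mathcal G_\gs)$. The same holds for the CS model.
\end{theorem}

Thus, for every $J\geq2$, the earlier bounds can be strictly suboptimal even after time sharing, and the worst-case loss grows like $\ln J$. The last result shows that the hypotheses of Theorem~\ref{th:exact} cannot simply be removed, and that Corollary~\ref{cor:two} does not extend to three entities.

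\begin{theorem}[Three or More Entities with Identical Channels]\label{th:three}
Fix $J\geq3$. Let $X$ be a uniform bit, and let all $2J$ measurements be made through independent BSCs with crossover probability $p$. Then
\begin{align}
\lim_{p\uparrow1/2}\frac{\Sigma(\mathcal R_\gs)}{I(\tX_1;Y_1)}=1,\qquad\liminf_{p\uparrow1/2}\frac{\Sigma(\mathcal C_\gs)}{I(\tX_1;Y_1)}\geq\frac{37}{36}.
\end{align}
The same holds for the CS model.
\end{theorem}

\section{Proof of Theorem~\ref{th:inner}}\label{sec:p1}
Each encoder quantizes blocks of fixed length and then bins a long sequence of quantizer outputs. We give one lemma for each step.

\subsection{Quantization and Binning}
\begin{lemma}\label{lem:quant}
Fix (\ref{eq:dist}) and $\eta>0$. There are $m\geq1$ and deterministic functions $M_j$ of $\tX_j^m$ such that, for all $j$ and $\K$,
\begin{align}
H(M_j|Y_j^m)&\leq m(a_j+\eta),\label{eq:q1}\\
H(M_j|X^m)&\geq m(a_j-\ell_j-\eta),\label{eq:q2}\\
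H(M_\K)&\geq m\Big(F(\K)+\sum_{j\in\K}a_j-\eta\Big).\label{eq:q3}
\end{align}
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:dist}), $a_j-\ell_j=I(U_j;\tX_j|X,Q)$ and $F(\K)+\sum_{j\in\K}a_j=I(U_\K;\tX_\K|Q)$. We use the strong functional representation lemma \cite[Theorem 1]{LEG}: for finite $(V,V')$ there is a finite $T$, independent of $V$, such that $V'$ is a function of $(V,T)$ and $H(V'|T)\leq I(V;V')+\log(I(V;V')+1)+4$.

Suppose first that $Q$ is constant. Apply this lemma to the i.i.d.\ pair $(\tX_j^k,U_j^k)$ for each $j$, and take $T_1,\ldots,T_J$ independent of each other and of all source sequences. The descriptions and sources are then jointly i.i.d.\ according to (\ref{eq:dist}). With $T=T_\all$, we obtain
\begin{align*}
H(U_j^k|Y_j^k,T)&=H(U_j^k|T)-I(U_j^k,T;Y_j^k)\leq ka_j+O(\log k),\\
H(U_j^k|X^k,T)&=I(U_j^k,T;\tX_j^k|X^k)\geq kI(U_j;\tX_j|X),\\
H(U_\K^k|T)&=I(U_\K^k,T;\tX_\K^k)\geq kI(U_\K;\tX_\K).
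\end{align*}
For general $Q$, do this for each value $q$ with one large $k$. Each of the finitely many pairs $(q,t)$ specifies $J$ deterministic maps on blocks of length $k$. On average over $(q,t)$, these maps satisfy (\ref{eq:q1})--(\ref{eq:q3}) with $(k,\eta/2)$ in place of $(m,\eta)$. Approximate the probabilities of the pairs by rationals, and use the maps on consecutive blocks in these proportions. Entropies add over independent blocks, which proves the lemma.
\end{IEEEproof}

The next lemma is an entropy version of \cite[Theorem 1]{YAG}. We include a proof because (\ref{eq:ind}) and (\ref{eq:sec}) are not normalized.

\begin{lemma}\label{lem:bin}
Let $(V_1^N,\ldots,V_L^N,E^N)$ be i.i.d.\ on finite alphabets. For each $l$, assign every sequence $v_l^N$ independently and uniformly to one of $b_l\leq2^{N\lambda_l}$ bins, and let $\Phi_l$ be the bin of $V_l^N$. Put $b=\prod_lb_l$. If $\sum_{l\in\K}\lambda_l<H(V_\K|E)$ for every nonempty $\K\subseteq[1:L]$, then the average over the assignments of $\log b-H(\Phi_{[1:L]}|E^N)$ tends to zero as $N\to\infty$.
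\end{lemma}
\begin{IEEEproof}
Choose $\gamma>0$ with $\sum_{l\in\K}\lambda_l\leq H(V_\K|E)-2\gamma$ for all nonempty $\K$. Let $\mathcal T$ be the set of sequences with $P(v_\K^N|e^N)\leq2^{-N(H(V_\K|E)-\gamma)}$ for all such $\K$. By Hoeffding's inequality, $\Pr[\mathcal T^c]$ decays exponentially.

Fix $e^N$ and a tuple of bins $\phi$, and let $\pi=\Pr[\mathcal T,\Phi_{[1:L]}=\phi\,|\,e^N]$, which is a function of the assignment. Its mean is $\Pr[\mathcal T|e^N]/b$. Two tuples of sequences that agree exactly in the components in $\K$ are both assigned to $\phi$ with probability $b^{-2}\prod_{l\in\K}b_l$, and these two events are independent if $\K=\emptyset$. Therefore
\begin{align*}
\operatorname{Var}(\pi)\leq b^{-2}\sum_{\K\neq\emptyset}2^{-N(H(V_\K|E)-\gamma)}\prod_{l\in\K}b_l\leq b^{-2}2^{L-N\gamma}.
\end{align*}
Let $\tau$ be the total variation distance between $P_{\Phi_{[1:L]}|e^N}$ and the uniform distribution, averaged over $e^N$ and the assignment. Summing over $\phi$ gives $\tau\leq\Pr[\mathcal T^c]+2^{(L-N\gamma)/2}$. By coupling and Fano's inequality, a distribution at distance $t$ from uniform has entropy at least $(1-t)\log b-H_b(t)$. The average in the lemma is thus at most $\tau\log b+H_b(\tau)$, which vanishes because $\log b=O(N)$.
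\end{IEEEproof}

\subsection{Proof for the GS Model}
Fix a tuple that satisfies (\ref{eq:key})--(\ref{eq:w}). Entities with $\Rs{j}=0$ output constants. The constraints remain valid for the other entities, so we may assume $\Rs{j}>0$ for all $j$. Take $0<\eta<\min_j\Rs{j}/4$, the quantizers of Lemma~\ref{lem:quant}, and rational numbers
\begin{align}
s_j\in(\Rs{j}-4\eta,\Rs{j}-3\eta),\qquad r_j\in(a_j+\eta,a_j+2\eta).\label{eq:rates}
\end{align}
Let $n=mN$, where $N\to\infty$ through values for which all $ns_j$ and $nr_j$ are integers. Encoder $j$ quantizes $N$ blocks to obtain $M_j^N$. The key $S_j$ and the helper data $W_j$ are independent random bin indices of $M_j^N$ with $ns_j$ and $nr_j$ bits.

By (\ref{eq:q1}), $mr_j>H(M_j|Y_j^m)$. Hence a Slepian--Wolf decoder \cite{SW} recovers $M_j^N$, and with it $S_j$, with vanishing average error probability.

By (\ref{eq:key}), (\ref{eq:q3}), and (\ref{eq:rates}), $m\sum_{j\in\K}(s_j+r_j)<H(M_\K)$ for every nonempty $\K$. Lemma~\ref{lem:bin} with constant $E$ shows that the average of
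\begin{align}
\Delta=n\sum_{j=1}^J(s_j+r_j)-H(S_\all,W_\all)
\end{align}
vanishes. Each of $ns_j-H(S_j)$, $I(S_\K;S_{\K^c})$, and $I(S_\all;W_\all)$ is at most $\Delta$.

For privacy, put $t_j=\min\{r_j,[a_j-\ell_j-2\eta]^+\}$, and let $\overline W_j$ be the first $\lfloor nt_j\rfloor$ bits of $W_j$. By (\ref{eq:q2}), either $t_j=0$ or $mt_j<H(M_j|X^m)$. Lemma~\ref{lem:bin} with $L=1$ and $E=X^m$ then shows that the average of $\Delta_j=\lfloor nt_j\rfloor-H(\overline W_j|X^n)$ vanishes. We have
\begin{align}
I(X^n;W_\all)\overset{(a)}{\leq}\sum_{j=1}^JI(X^n;W_j)\overset{(b)}{\leq}\sum_{j=1}^J\big(nr_j-\lfloor nt_j\rfloor+\Delta_j\big)\label{eq:achleak}
\end{align}
where $(a)$ holds because the $W_j$ are independent given $X^n$, and $(b)$ because $H(W_j|X^n)\geq H(\overline W_j|X^n)$. By (\ref{eq:rates}), $r_j-t_j\leq[\ell_j+4\eta]^+$.

The error probability, $\Delta$, and the $\Delta_j$ are nonnegative, and the average of their sum vanishes. Hence they all vanish along some sequence of fixed assignments. Letting $\eta\to0$ proves $\mathcal R_\gs\subseteq\mathcal C_\gs$. If all $\ell_j<0$, then $t_j=r_j$ for small $\eta$, and (\ref{eq:achleak}) tends to zero.

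\subsection{Proof for the CS Model}
We use the one-time pad step of \cite{IW,Gunlu}. Let $(S_j',W_j')$ be the outputs of the GS code, and publish $W_j=(W_j',S_j\oplus S_j')$ for a chosen key $S_j$ of $ns_j$ bits. The error probability is unchanged, and the storage rate is $r_j+s_j\leq a_j+\Rs{j}$. The padded keys are jointly uniform and independent of $(X^n,W'_\all)$, so the privacy leakage is unchanged. Finally,
\begin{align*}
I(S_\all;W_\all)=n\sum_{j=1}^Js_j-H(S'_\all|W'_\all)\leq\Delta.
\end{align*}
This proves $\mathcal R_\cs\subseteq\mathcal C_\cs$.

\subsection{Containment and Cardinality Bounds}
Let $Q$ be constant. Each increment (\ref{eq:incr}) is at least the right side of (\ref{eq:oldkey}), so (\ref{eq:oldkey}) implies (\ref{eq:key}). It also gives $I(U_j;\tX_j)-I(U_j;U_{-j})\geq a_j+\Rs{j}$. Thus $\mathcal G_\gs\subseteq\mathcal R_\gs$ and $\mathcal G_\cs\subseteq\mathcal R_\cs$.

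Next fix $Q=q$ and all test channels except the $j$-th. The quantities $a_j$, $\ell_j$, and the $2^{J-1}$ increments (\ref{eq:incr}) are averages over $u$ of continuous functions of $P_{\tX_j|U_j=u}$. The support lemma \cite[Appendix C]{EGK} preserves $d$ such averages with $d$ values of $u$. Preserving also $P_{\tX_j}$, we need $|\widetilde{\mathcal X}_j|+2^{J-1}+1$ values. We do this for each $j$ in turn and for each $q$. Carath\'eodory's theorem applied to the $2^J-1+2J$ quantities $F(\K)$, $a_j$, $\ell_j$ then bounds $|\mathcal Q|$. In particular, the possible vectors of these quantities form a compact set, so the regions and their key-storage projections are closed.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:exact}}\label{sec:p2}
Only the converse is needed. We must find a single $Q$ that serves all the constraints and also yields the product form (\ref{eq:dist}). It will consist of the past of one separator and the future of another.

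\subsection{Choice of Two Separators}
\begin{lemma}\label{lem:sep}
Under (C2), there are separators $A$ and $B$ such that each entity $j$ is of at least one of the following types:
\begin{align*}
\text{(T1)}\ \ B\equiv_jY_j;\qquad\text{(T2)}\ \ Y_j\lnj A\text{ and }B\equiv_j\tX_j;\qquad\text{(T3)}\ \ Y_j\lnj B\text{ and }A\equiv_j\tX_j.
\end{align*}
Under (C1), one can take $A=X$.
\end{lemma}
\begin{IEEEproof}
Let $Z$ be a separator, and draw a variable $G_j$ from $(\tX_j,Z)$, independently for each $j$. The pairs $(\tX_j,G_j)$ are mutually independent given $Z$. Hence $(Z,G_\all)$ is a separator and $(Z,G_\all)\equiv_j(Z,G_j)$.

Under (C2), let $\mathcal J=\{j:Y_j\lnj Z\}$, $A=(Z,\tX_{\mathcal J^c})$, and $B=(Z',\tX_{\mathcal J})$. By the preceding observation, the entities in $\mathcal J$ are of type (T2) and the others are of type (T3).

Under (C1), let $A=X$ and $B=(Z,G_\all)$ with the following $G_j$. If $Y_j\lnj X$, put $G_j=\tX_j$, which gives type (T2). Otherwise $P_{Z|\tX_j}$ is the cascade of $P_{Y_j|\tX_j}$ and a channel $\Psi_j$. Draw $G_j$ so that $(\tX_j,G_j,Z)$ has the distribution $P_{\tX_j}P_{Y_j|\tX_j}\Psi_j$. This is possible because that distribution has the correct $(\tX_j,Z)$ marginal. Then $(Z,G_j)\equiv_jY_j$, which gives type (T1).
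\end{IEEEproof}

Consider a code that satisfies Definition~\ref{def:ach} with $\delta\leq1/2$. Adjoin $(A_i,B_i)$ to the $i$-th source symbols so that the extended source is i.i.d., with $A^n=X^n$ under (C1). In this section, put $M_j=(S_j,W_j)$. In both models, $M_j$ is a function of $\tX_j^n$ and of local randomness, which includes the chosen key in the CS model. Hence $M_1,\ldots,M_J$ are mutually independent given any one of $X^n$, $A^n$, and $B^n$.

We will use the LN order as follows. If $V\lnj V'$, and $(D,D')-\tX_{j,k}-V_k$ and $(D,D')-\tX_{j,k}-V_k'$ are Markov chains, then
\begin{align}
H(D|D',V_k)\leq H(D|D',V_k').\label{eq:replace}
\end{align}
This is Definition~\ref{def:ord} applied for each value of $D'$. The Markov chains hold whenever $(D,D')$ is a function of $M_j$ and of source symbols at positions other than $k$.

\subsection{Multi-Letter Bounds}
Fano's inequality gives $H(S_j|W_j,Y_j^n)\leq n\epsilon$ with $\epsilon=H_b(\delta)+\delta\max_j\Rs{j}$. For each $j$, Lemma~\ref{lem:sep} provides $Z_j\in\{A,B\}$ with $Y_j\lnj Z_j$. For every $\K$, we obtain
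\begin{align}
H(W_\K)\geq\sum_{j\in\K}H(W_j|W_{-j})&\overset{(a)}{\geq}\sum_{j\in\K}H(W_j|Z_j^n)\overset{(b)}{\geq}\sum_{j\in\K}H(W_j|Y_j^n)\overset{(c)}{\geq}\sum_{j\in\K}H(M_j|Y_j^n)-nJ\epsilon\label{eq:helper}
\end{align}
where $(a)$ uses the Markov chain $W_j-Z_j^n-W_{-j}$, $(b)$ uses (\ref{eq:replace}) at each of the $n$ positions, and $(c)$ uses Fano's inequality.

The constraints (\ref{eq:unif})--(\ref{eq:stor}) give
\begin{align*}
n\sum_{j\in\K}(\Rs{j}-\delta)&\leq H(S_\K)+J\delta\leq H(M_\K)-H(W_\K)+(J+1)\delta,\\
n(R_\ell+\delta)&\geq I(X^n;W_\K)\geq H(W_\K)-\sum_{j\in\K}H(M_j|X^n),\\
n(\Rw{j}+\delta)&\geq H(W_j).
\end{align*}
Insert (\ref{eq:helper}) and put $\epsilon'=J\epsilon+(2J+1)\delta$. For all $\K$ and $j$, this yields
\begin{align}
n\Big(\sum_{j\in\K}\Rs{j}-\epsilon'\Big)&\leq H(M_\K)-\sum_{j\in\K}H(M_j|Y_j^n),\label{eq:m1}\\
n(R_\ell+\epsilon')&\geq\sum_{j\in\K}\big[I(M_j;X^n)-I(M_j;Y_j^n)\big],\label{eq:m2}\\
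n(\Rw{j}+\epsilon')&\geq I(M_j;\tX_j^n)-I(M_j;Y_j^n)+H(M_j|\tX_j^n).\label{eq:m3}
\end{align}

\subsection{Single-Letterization}
Let $\Theta$ be uniform on $[1:n]$ and independent of everything else. Define
\begin{align}
Q=(\Theta,A^{\Theta-1},B_{\Theta+1}^n),\qquad U_j=M_j,
\end{align}
and let $X,\tX_j,Y_j,A$ denote the source symbols at position $\Theta$. These symbols are independent of $Q$. Given $Q$, the $J$ strings $(\tX_{j,k}:k\neq\Theta)$ are mutually independent, because a separator is known at each position $k\neq\Theta$. They are also jointly independent of the symbols at position $\Theta$. Therefore, the conditional distribution of $U_\all$ given $Q$ and all symbols at position $\Theta$ is $\prod_jP_{U_j|\tX_jQ}$. Thus (\ref{eq:dist}) holds, and the $U_j$ are mutually independent given $(A,Q)$.

\begin{lemma}\label{lem:single}
For every $j$, we have
\begin{align}
I(M_j;\tX_j^n)-I(M_j;Y_j^n)&\geq na_j,\label{eq:s1}\\
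I(M_j;A^n)-I(M_j;Y_j^n)&\geq n\big[I(U_j;A|Q)-I(U_j;Y_j|Q)\big].\label{eq:s2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Drop the index $j$ from $M_j$, $\tX_j$, and $Y_j$. For $C,V,E\in\{\tX,Y,A,B\}$, define
\begin{align*}
\Lambda(C,V,E)=\sum_{i=1}^nI(M;V_i|C^{i-1},E_{i+1}^n)=\sum_{i=1}^nI(M,C^{i-1},E_{i+1}^n;V_i)
\end{align*}
so that $\Lambda(A,V,B)=nI(U_j;V|Q)$. In each summand, every position is observed through one channel only. Hence $\Lambda$ depends on its arguments only through their channels from $\tX$. By data processing, it is unchanged if an argument is replaced by an $\equiv_j$-equivalent one. Telescoping $I(M;C^i,E_{i+1}^n)$ over $i$ gives the Csisz\'ar sum identity in the form
\begin{align}
I(M;C^n)-I(M;E^n)=\Lambda(C,C,E)-\Lambda(C,E,E).\label{eq:tele}
\end{align}

\emph{Proof for (\ref{eq:s1})}: The Markov chain $(M,C^{i-1},E_{i+1}^n)-\tX_i-Y_i$ gives
\begin{align*}
\sigma(C,E)\triangleq\Lambda(C,\tX,E)-\Lambda(C,Y,E)=nH(\tX|Y)-\sum_{i=1}^nH(\tX_i|Y_i,M,C^{i-1},E_{i+1}^n).
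\end{align*}
Apply (\ref{eq:replace}) with $D=\tX_i$ at one position $k\neq i$ at a time. It follows that $\sigma$ does not decrease if either argument is replaced by a less noisy one. The variable $\tX$ is less noisy than every variable, and $Y$ is less noisy than $A$ or $B$. Therefore
\begin{align*}
na_j=\sigma(A,B)\leq\max\{\sigma(Y,\tX),\sigma(\tX,Y)\}.
\end{align*}
By (\ref{eq:tele}), both terms in the maximum equal $I(M;\tX^n)-I(M;Y^n)$.

\emph{Proof for (\ref{eq:s2})}: For type (T1), use (\ref{eq:tele}) with $(C,E)=(A,Y)$ and replace the third argument $Y$ by $B$. This gives (\ref{eq:s2}) with equality. For the other two types, we have
\begin{align}
I(M;A^n)-I(M;\tX^n)=\Lambda(A,A,B)-\Lambda(A,\tX,B).\label{eq:mid}
\end{align}
For type (T2), this is (\ref{eq:tele}) with $(C,E)=(A,\tX)$ and the third argument replaced by $B$. For type (T3), both sides are zero. Adding (\ref{eq:s1}) to (\ref{eq:mid}) gives (\ref{eq:s2}).
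\end{IEEEproof}

\subsection{Converse for the GS and CS Models}
\emph{Proof for (\ref{eq:key})}: The right side of (\ref{eq:m1}) satisfies
\begin{align*}
H(M_\K)-\sum_{j\in\K}H(M_j|Y_j^n)&\overset{(a)}{=}I(M_\K;A^n)-\sum_{j\in\K}\big[I(M_j;A^n)-I(M_j;Y_j^n)\big]\\
&\overset{(b)}{\leq}nI(U_\K;A|Q)-n\sum_{j\in\K}\big[I(U_j;A|Q)-I(U_j;Y_j|Q)\big]\overset{(c)}{=}nF(\K)
\end{align*}
where $(a)$ holds because the $M_j$ are independent given $A^n$, $(b)$ follows from (\ref{eq:s2}) and $I(M_\K;A_i|A^{i-1})\leq I(M_\K,A^{i-1},B_{i+1}^n;A_i)$, and $(c)$ holds because the $U_j$ are independent given $(A,Q)$.

\emph{Proof for (\ref{eq:w}) and (\ref{eq:wcs})}: Combine (\ref{eq:m3}) with (\ref{eq:s1}). The term $H(M_j|\tX_j^n)$ is nonnegative, and in the CS model it is at least $H(S_j)=n\Rs{j}$.

\emph{Proof for (\ref{eq:leak}) under (C1)}: Since $A=X$, the right side of (\ref{eq:s2}) is $n\ell_j$. Use (\ref{eq:m2}) with $\K=\{j:\ell_j>0\}$.

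Each required constraint thus holds within $\epsilon'$ for one distribution of the form (\ref{eq:dist}). As $\delta\to0$ we have $\epsilon'\to0$, and the compactness noted at the end of Section~\ref{sec:p1} completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:gap}}\label{sec:p3}
Under (C2), each of the three regions has the same projection onto the key rates in the two models, so we treat the GS model. For nonempty $\K$, let $w_\K=(|\K|-1)!\,(J-|\K|)!/J!$. Then $\sum_{\K\neq\emptyset}w_\K=h_J$. Every set function $g$ with $g(\emptyset)=0$ satisfies Shapley's identity \cite{Shapley}
\begin{align}
g([1:J])=\sum_{\K\neq\emptyset}w_\K\sum_{j\in\K}\big[g(\K)-g(\K\setminus\{j\})\big].\label{eq:shapley}
\end{align}
To see this, telescope $g$ along a uniformly random ordering of $[1:J]$. The predecessors of $j\in\K$ form the set $\K\setminus\{j\}$ with probability $w_\K$.

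\subsection{Upper Bound on the Ratio}
Fix $\K$, and let $U_j=\tX_j$ for $j\in\K$ and $U_j$ be constant otherwise. For $j\in\K$, the right side of (\ref{eq:oldkey}) is $F^*(\K)-F^*(\K\setminus\{j\})$. It is nonnegative because $I(\tX_j;\tX_{\K\setminus\{j\}})\leq I(\tX_j;Z)\leq I(\tX_j;Y_j)$ for a separator $Z$ with $Y_j\lnj Z$. These key rates satisfy (\ref{eq:oldstor}) with $\Rw{j}=H(\tX_j|Y_j)$. Hence each inner sum in (\ref{eq:shapley}) for $g=F^*$ is at most $\Sigma(\mathcal G_\gs)$. Corollary~\ref{cor:key} gives $\Sigma(\mathcal C_\gs)\leq F^*([1:J])\leq h_J\Sigma(\mathcal G_\gs)$.

\subsection{Sources that Approach the Bound}
Let $T$ be a random nonempty subset of $[1:J]$ with $\Pr[T=\K]=w_\K/h_J$, let $V$ be an independent uniform string of $d$ bits, and let $X=(T,V)$. Put $\tX_j=Y_j=V$ if $j\in T$, and let both be an erasure symbol otherwise. Then $\tX_j-Y_j-X$ is a Markov chain and $F^*(\K)=H(\tX_\K)$. By Corollary~\ref{cor:key}, the key rates $H(\tX_j|\tX_{[1:j-1]})$ are achievable, so $\Sigma(\mathcal C_\gs)=\Sigma(\mathcal R_\gs)\geq H(\tX_\all)\geq d$.

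Now take arbitrary test channels in (\ref{eq:oldkey}). We have $I(U_j;Y_j)=I(U_j;X)$, and $U_j-X-U_{-j}$ is a Markov chain. Thus
\begin{align}
\Rs{j}\leq I(U_j;X|U_{-j})\leq H(T)+I(U_j;V|U_{-j},T).\label{eq:ex}
\end{align}
Define $g(\K)=I(U_\K;V\,|\,T=[1:J])$. Given $T=\K$, the pair $(V,U_\K)$ has the same distribution as given $T=[1:J]$, and $U_{\K^c}$ is independent of this pair. Hence $I(U_j;V|U_{-j},T=\K)$ equals $g(\K)-g(\K\setminus\{j\})$ for $j\in\K$ and is zero otherwise. Summing (\ref{eq:ex}) over $j$ and using (\ref{eq:shapley}), we obtain
\begin{align*}
\sum_{j=1}^J\Rs{j}\leq JH(T)+\frac{g([1:J])}{h_J}\leq J^2+\frac d{h_J}.
\end{align*}
The ratio $\Sigma(\mathcal C_\gs)/\Sigma(\mathcal G_\gs)$ is therefore at least $d/(J^2+d/h_J)$, which tends to $h_J$ as $d\to\infty$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:three}}\label{sec:p4}
Write bits as $\pm1$ and blocks as column vectors. Put $\rho=1-2p$ and $\kappa=\rho^4/(2\ln2)$. Only (\ref{eq:key}) matters for the sum rate, so the argument covers both models.

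\subsection{Expansion for Very Noisy Measurements}
\begin{lemma}\label{lem:exp}
Let $V_1^m,\ldots,V_L^m$ be measurements of $X^m$ through independent BSCs with crossover probability $p$. Let $U_l$ be obtained from $V_l^m$ through an arbitrary finite test channel, independently for each $l$. Define $\mu_l(u)=\E[V_l^m|U_l=u]$ and $\Gamma_l=\E[\mu_l(U_l)\mu_l(U_l)^{\mathsf T}]$. Then, as $\rho\to0$,
\begin{align*}
\sum_{l=1}^LH(U_l)-H(U_{[1:L]})=\kappa\sum_{k<l}\tr(\Gamma_k\Gamma_l)+O(\rho^5)
\end{align*}
uniformly over the test channels, for fixed $m$ and $L$.
\end{lemma}
\begin{IEEEproof}
The block $V_l^m$ is uniform, and $P(v|x)=2^{-m}\prod_i(1+\rho x_iv_i)$. For every $u$ of positive probability, we thus have
\begin{align*}
\frac{P_{U_l|X^m}(u|x)}{P_{U_l}(u)}=\E\Big[\prod_{i=1}^m(1+\rho x_iV_{l,i})\,\Big|\,U_l=u\Big]=1+\rho\,\mu_l(u)^{\mathsf T}x+\rho^2e_l(u,x)
\end{align*}
where $|e_l|\leq2^m$ and $e_l(u,\cdot)$ has mean zero for uniform $x$. Multiplying over $l$ and averaging over $x$ gives
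\begin{align*}
\frac{P(u_1,\ldots,u_L)}{\prod_lP(u_l)}=1+\xi,\qquad\xi=\rho^2\sum_{k<l}\mu_k(u_k)^{\mathsf T}\mu_l(u_l)+O(\rho^3)
\end{align*}
with a uniform error term. Let $\E_0$ denote expectation under $\prod_lP_{U_l}$. In nats, the quantity in the lemma is $\E_0[(1+\xi)\ln(1+\xi)-\xi]=\frac12\E_0[\xi^2]+O(\rho^6)$. Under $\E_0$, the vectors $\mu_l(U_l)$ are independent with mean zero. The cross terms therefore vanish, and $\E_0[\xi^2]=\rho^4\sum_{k<l}\tr(\Gamma_k\Gamma_l)+O(\rho^5)$.
\end{IEEEproof}

Consider test channels $P_{U_j|\tX_j^m}$ on blocks of length $m$ with constant $Q$. Apply Lemma~\ref{lem:exp} to $U_\K$ and to each pair $(U_j,Y_j^m)$, where the matrix of $Y_j^m$ is the identity $\mathsf I$. We obtain
\begin{align}
F(\K)=\kappa f(\K)+O(\rho^5),\qquad f(\K)=\sum_{j\in\K}\tr\Gamma_j-\sum_{j,k\in\K:\,j<k}\tr(\Gamma_j\Gamma_k).\label{eq:f}
\end{align}
In particular, $I(\tX_1;Y_1)=\kappa+O(\rho^5)$.

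\subsection{Test Channels on One Symbol}
For $m=1$, each $\Gamma_j$ is a number in $[0,1]$, and $f([1:J])$ is affine in each of these numbers. Its maximum is attained at a vertex of $[0,1]^J$, and at a vertex with $k$ ones it equals $k-\binom k2\leq1$. The error in (\ref{eq:f}) is uniform, so averaging over $Q$ gives $\Sigma(\mathcal R_\gs)\leq\kappa+O(\rho^5)$. One active entity attains $I(\tX_1;Y_1)$, which proves the first limit.

\subsection{Test Channels on Three Symbols}
Let $m=3$, and let all entities $j>3$ output constants. With real addition, choose
\begin{align*}
U_1=(\tX_{1,1}-\tX_{1,2},\,\tX_{1,3}),\qquad U_2=(\tX_{2,1}-\tX_{2,3},\,\tX_{2,2}),\qquad U_3=\tX_{3,1}+\tX_{3,2}+\tX_{3,3}.
\end{align*}
Put $v_1=(1,1,0)^{\mathsf T}/\sqrt2$, $v_2=(1,0,1)^{\mathsf T}/\sqrt2$, and $v_3=(1,1,1)^{\mathsf T}/\sqrt3$. Each conditional mean $\E[\tX_j^3|U_j]$ is an orthogonal projection of the block $\tX_j^3$, and $\Gamma_j$ is the matrix of that projection:
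\begin{align*}
\Gamma_1=\mathsf I-v_1v_1^{\mathsf T},\qquad\Gamma_2=\mathsf I-v_2v_2^{\mathsf T},\qquad\Gamma_3=v_3v_3^{\mathsf T}.
\end{align*}
Their traces are $2,2,1$. Moreover, $\tr(\Gamma_1\Gamma_2)=5/4$ and $\tr(\Gamma_1\Gamma_3)=\tr(\Gamma_2\Gamma_3)=1/3$. Hence
\begin{gather*}
f(\{1\})=f(\{2\})=2,\qquad f(\{3\})=1,\qquad f(\{1,2\})=\tfrac{11}4,\\
f(\{1,3\})=f(\{2,3\})=\tfrac83,\qquad f(\{1,2,3\})=\tfrac{37}{12}.
\end{gather*}
The vector $(c_1,c_2,c_3)=(2,\frac34,\frac13)$ satisfies $\sum_{j\in\K}c_j\leq f(\K)$ for all $\K\subseteq[1:3]$ and has sum $37/12$. Fix $\theta\in(0,1)$. By (\ref{eq:f}), the rates $\theta\kappa c_j$ per block satisfy (\ref{eq:key}) for all sufficiently small $\rho$. Theorem~\ref{th:inner}, applied to the source whose symbols are blocks of length three, gives $\Sigma(\mathcal C_\gs)\geq\frac{37}{36}\theta\kappa$. Let $\rho\to0$ and then $\theta\to1$.\hfill$\blacksquare$

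\section{Conclusion}\label{sec:concl}
Constraints on all sets of entities enlarge the inner bounds of \cite{Gunlu}. The resulting GS and CS regions are exact under (C1), which covers PD and K\"orner--Marton LN BCs that favor the decoders, and their key-storage projections are exact under (C2). Under (C2), the worst-case sum-rate loss of the earlier bounds is the factor $h_J$. Three questions remain open: the optimal privacy leakage when only (C2) holds, the fixed-input LN case of Remark~\ref{rem:ln}, and the regions for arbitrary BCs. By Theorem~\ref{th:three}, an answer to the last question must go beyond the regions of Theorem~\ref{th:inner}.

\begin{thebibliography}{99}
\bibitem{Gassend} B. Gassend, ``Physical random functions,'' Master's thesis, MIT, 2003.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.
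\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.
\bibitem{IW} T. Ignatenko and F. M. J. Willems, ``Biometric systems: Privacy and secrecy aspects,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 4, no. 4, 2009.
\bibitem{LHP} L. Lai, S.-W. Ho, and H. V. Poor, ``Privacy-security trade-offs in biometric security systems, Part I: Single use case,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 6, no. 1, 2011.
\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Common randomness and secret key generation with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 2, 2000.
\bibitem{GK} O. G\"unl\"u and G. Kramer, ``Privacy, secrecy, and storage with multiple noisy measurements of identifiers,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 13, no. 11, 2018.
\bibitem{GSK} O. G\"unl\"u, R. F. Schaefer, and G. Kramer, ``Private authentication with physical identifiers through broadcast channel measurements,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2019, arXiv:1907.01081.
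\bibitem{KW} L. Kusters and F. M. J. Willems, ``Secret-key capacity regions for multiple enrollments with an SRAM-PUF,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 14, 2019.
\bibitem{Gunlu} O. G\"unl\"u, ``Multi-entity and multi-enrollment key agreement with correlated noise,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 16, 2021, arXiv:2005.08210.
\bibitem{ZLLS} H. Zhang, Y. Liang, L. Lai, and S. Shamai, ``Multi-key generation over a cellular model with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{CY} R. A. Chou and A. Yener, ``Secret-key generation in many-to-one networks: An integrated game-theoretic and information-theoretic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019, arXiv:1710.04643.
\bibitem{LCV} J. Liu, P. Cuff, and S. Verd\'u, ``Secret key generation with limited interaction,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 3, 1979.
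\bibitem{HLL} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{WA} A. B. Wagner and V. Anantharam, ``An improved outer bound for multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.
\bibitem{CW} T. A. Courtade and T. Weissman, ``Multiterminal source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{Kaspi} A. H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.
\bibitem{NW} Z. V. Wang and C. Nair, ``The capacity region of a class of broadcast channels with a sequence of less noisy receivers,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010.
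\bibitem{LEG} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018, arXiv:1701.02827.
\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 11, 2014.
\bibitem{Shapley} L. S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}. Princeton Univ. Press, 1953.
\bibitem{HZ} S.-L. Huang and L. Zheng, ``Linear information coupling problems,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.
\bibitem{KM} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, 1973.
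\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\end{thebibliography}
\end{document}
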